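# Genomic inference under unknown duplications: a sharp threshold for standard errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bounds for genome-wide averages are often obtained by block resampling, which treats distant positions as nearly independent. Duplication makes distant positions dependent, at locations that may no longer be recognizable. We study a bounded sequence of length $n$ made of at most $U$ segments, each descended from an unknown stretch of an ancestor, with average copy number at most $M$. We assume finite range dependence along the ancestor, jointly second order stationary segments with nonnegative long run covariances, and fixed bounds on covariance row sums and on the sub-Gaussian constant. For $2\le M\le n^{1/2-\delta}$, we prove that the variance of the normalized mean has a uniformly consistent estimator if and only if $UM\log n=o(n)$. The estimator maximizes a block variance over alignments of the sequence with itself, and needs the bounds $U$ and $M$ but not the evolutionary history. A quadratic time version is consistent when $UM^2\log n=o(n)$. In an explicit range between the two thresholds, all low degree polynomial estimators fail.

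## 1. Introduction

### 1.1. Background

A standard error for a genomic statistic describes its variation over the genomes that evolution could have produced, yet it must be computed from one genome. Bickel, Boley, Brown, Huang and Zhang (2010) argued that, when the evolutionary path is unknown, the natural basis for such a computation is a piecewise stationary mixing model. Building on Künsch (1989) and Politis and Romano (1994), they developed segmented block subsampling, which remains in use [Mu et al. (2023)].

Mixing requires distant positions to be almost unrelated. But about half of the human genome consists of repeats [Lander et al. (2001)], and the copies of a sequence share its randomness wherever they lie. We therefore return to the question behind that paper. Without knowing the evolutionary path, when can the sampling distribution of a statistic be learned from one genome?

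For averages, and in the model of Section 2, we answer this question exactly. If there are at most $U$ segments and the average copy number is at most $M$, where $2\le M\le n^{1/2-\delta}$, the criterion is
$$UM\log n=o(n).\tag{1.1}$$
Our model permits strong dependence at arbitrary genomic distances. In exchange, it takes local dependence to have finite range, so it does not contain every mixing model of Bickel et al. (2010).

Earlier methods need to be told more about where the dependence lies, or give up the $\sqrt n$ rate.

- Difference based variance estimators tolerate mean shifts but assume serial weak dependence [Wu and Zhao (2007); Chan (2022)].
- Cluster robust estimators require the clusters [Liang and Zeger (1986)]. Driscoll and Kraay (1998) and Bai, Choi and Liao (2024) allow unknown dependence between the rows of a panel, but the rows and their common time index are given. Here both are unknown.
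- Song (2016) and Leung (2022) need no dependence structure, at the price of intervals wider than order $n^{-1/2}$.
- Kojevnikov and Song (2023) and Yap (2026) show that consistent variance estimation is impossible with large clusters and with arbitrary means, respectively.

To our knowledge, no consistent estimator or threshold was previously available for copies at unknown locations. Logarithmic lengths also govern the different problem of sequence assembly [Motahari, Bresler and Tse (2013)]. The gap between $M$ and $M^2$ found below parallels that in sparse principal component detection [Berthet and Rigollet (2013)].

Section 2 gives the model and Section 3 the main theorem. Section 4 describes the estimators, and Section 5 the lower bounds. All proofs are in the Appendix. The results are asymptotic, and we report no numerical study.

### 1.2. Motivating examples

- *Whole genome duplication.* Write $n/2$ independent fair signs twice in succession. Each half is stationary, and the variance of $\sqrt n\bar X$ is 2. Short blocks estimate it as 1, so a nominal 95% interval has limiting coverage of about 83%. The subsampling distribution is asymptotically Gaussian and gives no warning.

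- *Ancient repeat families.* Let segments of length $\ell$ occur in families of size $M$, with correlation $1/M$ between corresponding positions. The variance is again about doubled. If $\ell\ll M^2$, the sample correlation of two copies is lost in its own noise. Our results show that the correct variance can still be found when $\ell\gg M\log n$.

## 2. The duplication model

### 2.1. Genomic motivation

We view the genome as a concatenation of homogeneous segments. Each descends from an interval of an ancestral sequence, possibly reversed, and several may descend from the same interval. Two positions can be dependent only if their *ancestors* were close. Like the change points of a piecewise stationary model, the history of rearrangements is an unknown parameter. Probabilities refer to the ancestral sequence and the subsequent mutations.

### 2.2. Mathematical formulation

We observe $X_1,\dots,X_n\in[-1,1]$ and write $\xi=X-\mathbb EX$. A random vector $\eta$ is *$K$-sub-Gaussian* if $\mathbb Ee^{\langle u,\eta\rangle}\le e^{K|u|^2/2}$ for all $u$. Its covariance matrix then has operator norm at most $K$.

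Fix an integer $r\ge0$ and a constant $K\ge2$. For positive integers $U$ and $M$, which may depend on $n$, let $\mathcal P_n(U,M)$ be the following class of laws. There is a partition of $\{1,\dots,n\}$ into at most $U$ intervals, the *segments*. There is also an *ancestral map* $a:\{1,\dots,n\}\to\mathbb Z$ whose increments on each segment are all $1$ or all $-1$. They satisfy:

**C1.** The mean is constant on each segment. For $k$ in segment $i$ and $l$ in segment $j$,
$$\operatorname{Cov}(X_k,X_l)=\gamma_{ij}(a(l)-a(k)),$$
where $\gamma_{ij}$ vanishes outside $[-r,r]$ and $\sum_h\gamma_{ij}(h)\ge0$.

**C2.** If $A,B\subset\mathbb Z$ are more than $r$ apart, then $(X_k:a(k)\in A)$ and $(X_k:a(k)\in B)$ are independent.

**C3.** With $c(t)=\#\{k:a(k)=t\}$, the *copy numbers* $c(a(k))$, $1\le k\le n$, have average at most $M$.

**C4.** The vector $\xi$ is $K$-sub-Gaussian, and $\sum_l|\operatorname{Cov}(X_k,X_l)|\le K$ for every $k$.

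The sign condition in C1 says that copying does not create negative long run covariance. Covariances at individual lags may have either sign. Condition C4 keeps us in the $\sqrt n$ regime.

Here is a concrete source of such laws. Start from independent letters with law $\pi$ on a finite alphabet. Apply any fixed schedule of duplications, deletions, transpositions and inversions of intervals. Between events, each letter is redrawn from $\pi$ at unit rate, as in Felsenstein (1981). Every cut and rejoining leaves a junction, junctions are copied with the sequence, and the segments are the intervals between the final junctions.

Let $X_k$ be a function $g$, with $|g|\le1$, of the final letter at $k$. Put $\rho_{kl}=e^{-s}$ if $k$ and $l$ are joined in their genealogy by a path of total duration $s$, and $\rho_{kl}=0$ if they are unrelated.

**Proposition 2.1.** *(a) Under C2, if all copy numbers are at most $M_0$, then C4 holds with $K=(2r+1)M_0$.*

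*(b) For every schedule in the evolutionary model above, C1 and C2 hold with $r=0$. Moreover, C4 holds with $K=b^2\max_k\sum_l\rho_{kl}$, where $b=\max|g-\mathbb E_\pi g|$.*

## 3. Linear statistics and Gaussian approximation

Let
$$\mu=\mathbb E\bar X,\qquad \sigma^2=\operatorname{Var}(\sqrt n\,\bar X),\qquad \varepsilon_n=\frac{UM\log n}{n}.$$
For example, if $X_k$ is the product of the indicators of two features, $\bar X$ is their mean base pair overlap.

**Theorem 3.1.** *If $\varepsilon_n\to0$, then $\sqrt n(\bar X-\mu)/\sigma\Rightarrow\mathcal N(0,1)$ along every sequence of laws in $\mathcal P_n(U,M)$ with $\sigma$ bounded away from zero.*

Inference thus depends on estimating $\sigma^2$. Our main result says when this can be done.

**Theorem 3.2.** *Fix $\delta\in(0,1/2)$ and let $2\le M\le n^{1/2-\delta}$. There are estimators $T_n$ such that*
$$\sup_{P\in\mathcal P_n(U,M)}P(|T_n-\sigma^2|>t)\to0\qquad\text{for all }t>0$$
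*if and only if $\varepsilon_n\to0$.*

Sufficiency is Theorem 4.2. Necessity follows from Theorem 5.1, applied along a subsequence.

## 4. Alignment based methods

### 4.1. Description of algorithm

Choose positive integers $L,q,m$ and put $w=2Lq$. A *window* is an interval of $w$ positions together with a reading direction. Cut a window $I$, in that direction, into $2q$ *blocks* of length $L$. Its profile $H(I)\in\mathbb R^q$ has entries
$$H_t(I)=(\text{sum of }X\text{ over block }2t-1)-(\text{sum of }X\text{ over block }2t).$$
Differencing removes the unknown segment means, as in Wu and Zhao (2007).

A *group* is a set of at most $m$ disjoint windows. An *alignment* is a collection of groups in which all windows are disjoint.

**Algorithm 4.1.** Compute
$$\hat\sigma^2=\frac1n\max_{\mathcal A}\sum_{\mathcal G\in\mathcal A}\Big|\sum_{I\in\mathcal G}H(I)\Big|^2,$$
where the maximum is over all alignments $\mathcal A$.

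Each alignment gives a cluster robust variance estimate. Missing a duplication discards positive covariance, so the true alignment nearly maximizes the expected score. This complements the segmentation principle of Bickel et al. (2010), where a missed change point inflates the estimate and one therefore minimizes.

### 4.2. Consistency

**Theorem 4.2.** *Suppose $\varepsilon_n\to0$, and take*
$$L=\lceil\varepsilon_n^{-1/4}\rceil,\qquad m=LM,\qquad q=\lceil L^2M\log n\rceil.$$
*For all large $n$ and every law in $\mathcal P_n(U,M)$, with probability at least $1-n^{-3}$,*
$$|\hat\sigma^2-\sigma^2|\le CK\varepsilon_n^{1/8},$$
*where $C$ depends only on $r$.*

Since $0\le\hat\sigma^2\le2Lm\le n$ for large $n$, convergence also holds in mean square. We do not claim that the exponent $1/8$ is optimal. Theorems 3.1 and 4.2 give the following.

**Corollary 4.3.** *If $\varepsilon_n\to0$, the interval $\bar X\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$ covers $\mu$ with probability tending to $1-\alpha$. Its length is asymptotically equivalent, in probability, to that of the interval using the true $\sigma$. Both statements hold uniformly over laws in $\mathcal P_n(U,M)$ with $\sigma\ge\sigma_0>0$.*

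### 4.3. A quadratic time method

Algorithm 4.1 involves an exponential search. Under a stronger condition, it is enough to compare windows in pairs.

**Algorithm 4.4.** Cut the sequence into $\lfloor n/w\rfloor$ consecutive windows, called *tiles*. For each tile $I$, compute
$$V_I=\max_{\mathcal G}\sum_{J\in\mathcal G}\langle H(I),H(J)\rangle.$$
The group $\mathcal G$ may be empty and may contain $I$. Return $\tilde\sigma^2=n^{-1}\sum_I\min(V_I,Lw)$.

For one tile, the inner products take $O(nq)$ operations, and dynamic programming finds the best group in $O(nm)$. With the choices below, the total is $O(n^2)$.

**Theorem 4.5.** *Suppose $\varepsilon_n'=UM^2\log n/n\to0$. Take $L=\lceil(\varepsilon_n')^{-1/9}\rceil$, $m=LM$ and $q=\lceil L^6M^2\log n\rceil$. For all large $n$ and every law in $\mathcal P_n(U,M)$, with probability at least $1-n^{-3}$,*
$$|\tilde\sigma^2-\sigma^2|\le C(\varepsilon_n')^{1/9},$$
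*where $C$ depends only on $r$ and $K$.*

## 5. Limits of inference

### 5.1. Arbitrary estimators

**Theorem 5.1.** *Fix $c\in(0,1]$ and $\delta\in(0,1/2)$. Suppose $2\le M\le n^{1/2-\delta}$ and $UM\log n\ge cn$. For all large $n$ and every estimator $T$, there is a law $P\in\mathcal P_n(U,M)$ with $\sigma^2\ge1/2$ and*
$$P\big(|T-\sigma^2|\ge c\delta/720\big)\ge1/10.$$

There are two mechanisms. For $M\ge\log n$, a genome assembled from weak copies cannot be reliably told from independent fair signs. For $M<\log n$, duplication can be imitated by heterogeneity of the means in a sequence of independent variables. Both constructions are binary and have $r=0$.

### 5.2. Polynomial estimators

With fixed tuning parameters and segmentation, block subsampling and lag window variance estimators are polynomials of degree two in the data. Even much higher degrees do not reach (1.1).

**Theorem 5.2.** *Suppose $M\ge\log n$, $U\le n$ and*
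$$1\le D\le\min\{UM^2/n,\ (U/M)^{1/6}\}.$$
*There is an absolute constant $c_0>0$ such that, for all large $n$, every polynomial $T$ of degree at most $D$ in $X_1,\dots,X_n$ satisfies*
$$\sup_{P\in\mathcal P_n(U,M)}\mathbb E_P(T-\sigma^2)^2\ge c_0.$$

For instance, if $M\sim n^{1/5}$ and $U\sim n^{7/10}$, then $\hat\sigma^2$ is uniformly consistent in mean square, while no polynomial of degree $o(n^{1/12})$ is. Such bounds are commonly read as evidence of computational hardness [Hopkins and Steurer (2017); Kunisky, Wein and Bandeira (2022)]. They do not prove hardness for all efficient algorithms.

## Appendix: Proofs

Throughout, $n$ is large. In the upper bounds $L\to\infty$, so we assume $L\ge2r$.

### A.1. Proof of Proposition 2.1

(a) Each row of the covariance matrix has at most $(2r+1)M_0$ nonzero entries, each of modulus at most 1. The positions can be split into $(r+1)M_0$ classes, within which ancestral positions are more than $r$ apart. The variables in a class are independent, so Hölder's inequality and Hoeffding's lemma give the sub-Gaussian bound.

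(b) Different ancestral positions evolve independently, which gives C2. Also, $\operatorname{Cov}(X_k,X_l)=\rho_{kl}\operatorname{Var}_\pi g$.

At any earlier time, the ancestors of two segments are intervals without junctions. If they share a site, they lie in one such interval and share all their homologous sites. Hence $\rho_{kl}$ is the same for all homologous pairs from two given segments. This proves C1, and the row sum bound is immediate.

Now condition on which edges of the genealogical forest carry a redrawing. The clusters joined by the other edges have independent letters with law $\pi$. Therefore
$$\mathbb Ee^{\langle u,\xi\rangle}\le\mathbb E\prod_{\text{clusters }A}\cosh\Big(b\sum_{k\in A}|u_k|\Big)=\mathbb E\exp\Big(b\sum_k|u_k|\zeta_k\Big),$$
where $\zeta$ is the same process with fair signs as letters.

We claim that $\mathbb Ee^Y\le e^{\operatorname{Var}(Y)/2}$ for every nonnegative combination $Y$ of the signs at the vertices. This is a case of the inequality of Newman (1975), and we prove it by induction on the forest. Isolated vertices are immediate. Otherwise write $Y=Y'+v\zeta_k$, where $k$ is a leaf whose neighbor $p$ has correlation $\rho$ with it. Then
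$$\mathbb E(e^{v\zeta_k}\mid\zeta_p)=\frac{\cosh v}{\cosh h}e^{h\zeta_p},\qquad\tanh h=\rho\tanh v.$$
Here $0\le h\le\rho v$ and $\cosh v/\cosh h\le e^{(v^2-h^2)/2}$. The induction hypothesis for $Y'+h\zeta_p$, together with $\operatorname{Cov}(Y',\zeta_p)\ge0$, gives
$$2\log\mathbb Ee^Y\le v^2+\operatorname{Var}Y'+2h\operatorname{Cov}(Y',\zeta_p)\le\operatorname{Var}Y.$$
Finally, $\sum_{k,l}|u_k||u_l|\rho_{kl}\le|u|^2\max_k\sum_l\rho_{kl}$. ∎

### A.2. Two lemmas

The first lemma adapts arguments of Hsu, Kakade and Zhang (2012) and Rudelson and Vershynin (2013).

**Lemma A.1.** *Let $\eta$ be $K$-sub-Gaussian. Let the matrix $B$ have at most $\nu$ nonzero columns, each of norm at most 1, and let $\|B\|^2\le d$. For $x>0$:*

*(i) With probability at least $1-e^{-x}$, $|B\eta|^2\le2K\nu+4Kdx$.*

*(ii) If $\eta$ splits into independent subvectors $\eta_j$ of dimension at most $d$, then with probability at least $1-4e^{-x}$,*
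$$\big||B\eta|^2-\mathbb E|B\eta|^2\big|\le CK(\sqrt{\nu dx}+dx).$$

*Proof.* For an independent standard Gaussian vector $z$ and $0\le s\le1/(4Kd)$,
$$\mathbb Ee^{s|B\eta|^2}=\mathbb Ee^{\sqrt{2s}\langle z,B\eta\rangle}\le\mathbb Ee^{sK|B^\top z|^2}\le e^{2sK\nu}.\tag{A.1}$$
This proves (i).

For (ii), write $B\eta=\sum_jB_j\eta_j$, and let $B_j$ have $\nu_j$ nonzero columns. We may assume $1\le\nu_j\le d$. Since $\|B_j\|^2\le\nu_j$, (A.1) gives $\mathbb E\exp\{|B_j\eta_j|^2/(4K\nu_j)\}\le e^{1/2}$. As $\sum\nu_j^2\le\nu d$, Bernstein's inequality gives the required bound for $\sum_j|B_j\eta_j|^2$.

The remaining part $O=\sum_{j\ne j'}\langle B_j\eta_j,B_{j'}\eta_{j'}\rangle$ is the average of $4\langle B_J\eta_J,B_{J^c}\eta_{J^c}\rangle$ over all sets $J$ of indices. Apply Jensen's inequality, integrate out $\eta_J$, and use (A.1). For $|s|\le1/(6Kd)$ this gives
$$\mathbb Ee^{sO}\le\max_J\mathbb E\exp\{8s^2Kd\,|B_{J^c}\eta_{J^c}|^2\}\le e^{16s^2K^2d\nu}.$$
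Chernoff's bound completes the proof. ∎

Let $\partial$ be the set of positions within $2w$ of an end of their segment, so $|\partial|\le6Uw$. Write $S_A=\sum_{k\in A}X_k$ and $S=\sum_kX_k$. Define
$$e(k)=\sum_l|\operatorname{Cov}(X_k,X_l)|\,1\{k\in\partial\text{ or }l\in\partial\},\qquad v(k)=\operatorname{Cov}(X_k,S)+2e(k).$$

**Lemma A.2.** *We have $0\le v(k)\le3K$ and $\sum_kv(k)\le n\sigma^2+4K|\partial|$. For any interval $A$ of length $L$, and any family of disjoint intervals $A'$ of length $L$,*
$$\sum_{A'}|\operatorname{Cov}(S_A,S_{A'})|\le\sum_{k\in A}v(k)+14Kr.$$

*Proof.* A segment whose ancestral range covers $[a(k)-r,a(k)+r]$ contributes a nonnegative amount to $\operatorname{Cov}(X_k,S)$, by C1. In any other segment, the positions correlated with $k$ lie in $\partial$. Hence $v(k)\ge0$. The two upper bounds on $v$ follow from C4.

If $A$ is not inside a segment, then $A\subset\partial$ and the last claim is immediate. Otherwise let $A$ lie in segment $i$. Call segment $j$ *full* if its ancestral range covers the $r$-neighborhood of $a(A)$, and let $A_j$ be its part descended from that neighborhood. Every position correlated with $A$ and outside these $A_j$ lies in $\partial$.

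Since $|A_j|\le2L$, the intervals $A'$ cut $A_j$ into at most seven subintervals $J$. For each of them,
$$\operatorname{Cov}(S_A,S_J)=\sum_h\gamma_{ij}(h)\,|(a(A)+h)\cap a(J)|\ge-r\|\gamma_{ij}\|_1,$$
because the cardinality changes by at most $r$ from its value at $h=0$. Thus
$$\sum_J|\operatorname{Cov}(S_A,S_J)|\le\operatorname{Cov}(S_A,S_{A_j})+14r\|\gamma_{ij}\|_1.$$
Sum over full $j$, for which $\sum_j\|\gamma_{ij}\|_1\le K$ by C4. Restoring the omitted positions costs at most $\sum_{k\in A}e(k)$ on each side. ∎

### A.3. Proofs of Theorems 4.2 and 3.1

The choice of parameters gives
$$Uw\le Cn/L,\qquad mL^2U\le Cn/L,\qquad 2Lm\log n\le w/L.\tag{A.2}$$
For a group $\mathcal G$, define $B_{\mathcal G}$ by $B_{\mathcal G}X=\sum_{I\in\mathcal G}H(I)$. It has $w|\mathcal G|$ nonzero columns, each with a single entry $\pm1$, and $\|B_{\mathcal G}\|^2\le2Lm$. For an alignment, stack these matrices into one matrix $B$. Then $n\hat\sigma^2=\max_B|BX|^2$.

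*Step 1: the largest expected score.* Lemma A.2, summed over the blocks of an alignment, gives
$$\mathbb E|B\xi|^2\le n\sigma^2+CKn/L.\tag{A.3}$$

For the reverse inequality, cut $\mathbb Z$ into ancestral windows of length $w$, and these into blocks of length $L$. By averaging, choose the offset so that at most $2rn/L$ positions descend from the first or last $r$ sites of a block.

An *intact copy* of an ancestral window is a window inside one segment that $a$ maps onto it, read in the ancestral direction. Let the intact copies of each ancestral window form a group, unless there are more than $m$. This defines an alignment.

Its matrix $B^\top B$ has entries in $\{0,\pm1\}$. The entry for a correlated pair $(k,l)$ equals 1 unless $k$ or $l$ lies in $\partial$, has copy number above $m$, or descends from the first or last $r$ sites of a block. By (A.2) and C3, there are at most $Cn/L$ such positions. So C4 gives, for this alignment,
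$$\mathbb E|B\xi|^2\ge n\sigma^2-CKn/L.\tag{A.4}$$

*Step 2: independent pieces.* Choose $r$ consecutive residues modulo $L$ that contain $a(k)$ for at most $rn/L$ positions $k$. Let $\Omega$ consist of these positions and those with copy number above $m$. Then $|\Omega|\le(r+1)n/L$.

Write $\xi=\xi'+\xi''$, with $\xi''$ supported on $\Omega$ and $\xi'$ on its complement. Both are $K$-sub-Gaussian. By C2, the coordinates outside $\Omega$ split into independent subvectors of dimension at most $Lm$, one for each remaining ancestral stretch of length $L-r$.

*Step 3: uniform concentration.* There are at most $(2n)^g$ groups of size $g$. For each, apply Lemma A.1 with $d=2Lm$ and $x=6g\log n$, so that $dx\le6wg/L$ by (A.2). Use part (ii) for $\xi'$, and part (i), with only the columns in $\Omega$, for $\xi''$. The total failure probability is at most $\sum_{g\ge1}5(2n)^gn^{-6g}\le n^{-3}$.

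On the complementary event, summing over groups shows that every alignment satisfies
$$\big||B\xi'|^2-\mathbb E|B\xi'|^2\big|\le CKn/\sqrt L,\qquad|B\xi''|^2\le CKn/L.$$
Also, $\mathbb E|B\xi'|^2\le Kn$ and $\mathbb E|B\xi''|^2\le K|\Omega|$.

The windows of an alignment are disjoint, so fewer than $U$ of their profile entries straddle a segment boundary. These have means of modulus at most $2L$, and all others have mean zero. Hence $|B\,\mathbb EX|^2\le4mL^2U\le Cn/L$. By the Cauchy–Schwarz inequality,
$$\max_B\big||BX|^2-\mathbb E|B\xi|^2\big|\le CKn/\sqrt L.$$
With (A.3) and (A.4), this proves Theorem 4.2.

For Theorem 3.1, note that $\operatorname{Var}(\sum_k\xi''_k)\le K|\Omega|=o(n)$. No copy number exceeds $U$. So $\sum_k\xi_k'$ is a sum of independent centered terms bounded by
$$2L\min(m,U)\le2\sqrt{mL^2U}=o(\sqrt n).$$
Lindeberg's theorem applies. ∎

### A.4. Proof of Theorem 4.5

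Now $ULw\le Cn/L$. Fewer than $U$ tiles cross a segment boundary, so they contribute between $0$ and $Cn/L$ to $n\tilde\sigma^2$.

Let $I$ be a tile inside a segment, so that $\mathbb EH(I)=0$, and let $J$ be any window. Let $N_t$ be the $r$-neighborhood of the ancestral range of the $t$th pair of blocks of $I$. Split $H_t(J)=H_t^-+H_t^0+H_t^+$ according to whether a position descends from the left of $N_t$, from $N_t$, or from its right.

Restrict $t$ to one parity. By C2, the products $H_t(I)H_t^0$ are independent. The products $H_t(I)H_t^-$ are martingale differences when the $N_t$ are taken from left to right, and the products $H_t(I)H_t^+$ are martingale differences in the opposite order. All are bounded by $4L^2$. Azuma's inequality and a union bound give, with probability at least $1-n^{-3}$ and for all such $I,J$,
$$|\langle H(I),H(J)\rangle-\mathbb E\langle H(I),H(J)\rangle|\le CL^2\sqrt{q\log n}\le\frac{Cw}{Lm}.$$
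On this event, the score of every group is within $Cw/L$ of its expectation.

Lemma A.2 now yields $V_I\le\sum_{k\in I}v(k)+Cw/L$. So truncation at $Lw$ is inactive for these tiles, and $n\tilde\sigma^2\le n\sigma^2+Cn/L$.

For the lower bound, use the group of intact copies of $a(I)$, read in the same ancestral direction as $I$. If there are more than $m$, use the empty group. The total expected score is a combination of the covariances $\operatorname{Cov}(X_k,X_l)$ with coefficients in $\{0,\pm1\}$. A correlated pair has coefficient 1 unless one of its members lies in $\partial$, has copy number above $m$, or is among the first or last $r$ positions of a block of a tile. As in (A.4), we obtain $n\tilde\sigma^2\ge n\sigma^2-Cn/L$. ∎

### A.5. Genomes made of weak copies

A *$\tau$-copy* of a word of signs keeps each sign independently with probability $\tau$ and otherwise redraws it. Let $P_0$ be the law of $n$ independent fair signs. It belongs to $\mathcal P_n(U,M)$ and has $\sigma^2=1$.

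Let $M\ge\log n$, fix $\theta\in(0,1/3]$, and take an integer $\ell$ with $2n/U\le\ell\le3n/M$. Put
$$\tau^2=\theta/M,\qquad N=\lfloor n/\ell\rfloor,\qquad F=\lceil21n/(M\ell)\rceil,\qquad G=F\ell.$$
Draw fair signs $Z_1,\dots,Z_{G+\ell}$ and independent uniform starts $s_1,\dots,s_N\in\{1,\dots,G\}$. Concatenate independent $\tau$-copies of the words $(Z_{s_i+1},\dots,Z_{s_i+\ell})$, and pad to length $n$ with fair signs. Call the resulting law $Q$.

Each $c(t)$, $1\le t\le G+\ell$, is binomial with mean at most $M/21$. It exceeds $M$ with probability at most $(e/21)^M\le n^{-2}$. Hence the event $\mathcal E=\{\max_tc(t)\le M\}$, which depends only on the starts, has probability tending to 1.

Given starts in $\mathcal E$, the law belongs to $\mathcal P_n(U,M)$ by Proposition 2.1(b), since $N+1\le U$ and $1+M\tau^2\le2$. Moreover, $G+\ell\le27n/M$ and $N\ell\sim n$. So the Cauchy–Schwarz inequality gives
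$$\sigma^2=1+\frac{\tau^2}n\sum_tc(t)(c(t)-1)\ge1+\frac{\theta}{30}.\tag{A.5}$$

For nonempty $J\subset\{1,\dots,\ell\}$, put
$$\phi_J(Z)=G^{-1}\sum_{s=1}^G\prod_{j\in J}Z_{s+j}.$$
The $G$ products are independent fair signs, because each involves a new variable. Thus $\mathbb E\phi_J^2=1/G$, and $\|\phi_J\|_p^2\le p/G$ for $p\ge2$ by Khintchine's inequality. All sums over $J$ below exclude the empty set.

Given $Z$, the $N$ words are independent, with density $1+\sum_J\tau^{|J|}\phi_J(Z)\prod_{j\in J}x_j$ relative to fair signs. Let $Z'$ be an independent copy of $Z$. The two conditional likelihood ratios have inner product $(1+R)^N$ in $L^2(P_0)$, where
$$R=\sum_J\tau^{2|J|}\phi_J(Z)\phi_J(Z')\ge-1.$$

Split the sum defining $\phi_J(Z)$ by the residue of $s$ modulo $\ell$. Given $Z'$, this represents $NR$ as an average of $\ell$ sums, each consisting of $F$ independent copies of
$$Y=\frac NF\sum_J\tau^{2|J|}\phi_J(Z')\prod_{j\in J}y_j.\tag{A.6}$$
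Here the $y_j$ are independent fair signs, and $N/F\le M$. Set
$$p_0=\frac1{\ell\tau^4}=\frac{M^2}{\ell\theta^2},\qquad W=G\sum_J\ell^{-|J|}\phi_J(Z')^2.$$
Since $\sum_J\ell^{-|J|}\le2$, we have $\mathbb EW\le2$ and $\|W\|_{p/2}\le2p$.

The inequality of Bonami (1970) states that $\|\sum_Jf_J\prod_{j\in J}y_j\|_p^2\le\sum_J(p-1)^{|J|}f_J^2$ for $p\ge2$. For $p\le p_0$ we have $(p\tau^4)^{|J|}\le(p/p_0)\ell^{-|J|}$. Therefore, given $Z'$,
$$\|Y\|_p^2\le p\theta^2W/F,\qquad2\le p\le p_0.\tag{A.7}$$

### A.6. Proof of Theorem 5.1 for $M\ge\log n$

In Section A.5, take $\ell=\lceil2c^{-1}M\log n\rceil$ and $\theta=c\delta/12$. Then
$$p_0\ge2,\qquad\beta:=(1+\tau^2)^\ell\le n^{\delta/4},\qquad F\ge7cn^{2\delta}/\log n.$$
Call $Z'$ *good* if $W\le8$ and $\sum_J\tau^{2|J|}|\phi_J(Z')|\le4\beta/\sqrt G$. By Markov's inequality, this has probability at least $1/2$.

For good $Z'$ we have $|Y|\le4\beta M/\sqrt G=4\beta\theta\sqrt{p_0/F}$. Together with (A.7), this gives $\|Y\|_p\le4\beta\sqrt{p/F}$ for every $p\ge2$. Since $Y$ is centered,
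$$\mathbb E(e^Y\mid Z')\le1+\frac{8\theta^2}F+\sum_{p\ge3}\frac{(4\beta\sqrt{p/F})^p}{p!}\le1+\frac1F.$$
The last step uses $\beta^3F^{-3/2}=o(1/F)$. By (A.6) and Jensen's inequality, $\mathbb E(e^{NR}\mid Z')\le e$ for good $Z'$.

Let $Q_g$ be the law of the data conditional on $Z$ being good. Then
$$\mathbb E_{P_0}(dQ_g/dP_0)^2=\mathbb E\big[(1+R)^N\mid Z,Z'\text{ good}\big]\le2e<6.$$

Suppose that $T$ violates the theorem, and let $A=\{T\ge1+\theta/60\}$. Then $P_0(A)\le0.1$, while (A.5) gives $Q(A^c)\le0.1+o(1)$. Hence $Q_g(A)\ge0.8-o(1)$. But the Cauchy–Schwarz inequality gives $Q_g(A)\le\sqrt{0.6}<0.78$, a contradiction. ∎

### A.7. Proof of Theorem 5.1 for $2\le M<\log n$

We use Poissonization and moment matching, a device familiar from the estimation of functionals of discrete distributions [Wu and Yang (2016)]. Here it is applied to family sizes. Put
$$\ell=\lceil M\log n\rceil,\qquad N=\frac{cn}{8\ell}\le\frac U8,\qquad\tau^2=\frac1{4M},\qquad\Lambda=1+(M-1)\ell.$$
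Then $\beta:=(1+\tau^2)^\ell\le2n^{1/4}$. A *family of size $s$* consists of $s$ independent $\tau$-copies of one uniform word $z\in\{-1,1\}^\ell$.

Consider two experiments. Each starts with a Poisson($N$) number of uniform words and adds, independently:

- in Experiment 1, a Poisson($N/M$) number of families of size $M$;
- in Experiment 0, a Poisson($N/(\ell\Lambda)$) number of families of size $\Lambda$, and a Poisson($N-N/\ell$) number of uniform words.

In both, list the words in random order and pad to length $n$ with fair signs. With probability tending to 1, there are at most $3N$ words and the number of families is within a factor 2 of its mean. If there are more than $3N$ words, output a fixed sequence.

*The variances differ.* We restrict to the likely event just described. In Experiment 1, condition on the counts and the order. The resulting law is in $\mathcal P_n(U,M)$, and
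$$n\sigma^2\ge n+\frac N{2M}\,\ell M(M-1)\tau^2\ge n(1+c/128).$$

In Experiment 0, condition also on the contents of the families of size $\Lambda$. These occupy at most $2N$ positions, each of which we make a deterministic segment. The other positions are independent fair signs. This law has at most $4N+1\le U$ segments, copy number 1, and $1/2\le\sigma^2\le1$.

It therefore suffices to show that the laws of the two multisets of words are at total variation distance $o(1)$.

*The experiments are close.* Work with finite signed measures on multisets, with convolution as product and total variation as norm. Let $\Delta_z$ be the law of a single $\tau$-copy of $z$ minus the unit mass at the empty multiset. Let $\Pi$ be the law of the initial Poisson collection.

A $\tau$-copy of $z$ has density $f_z$ relative to a uniform word, with $\mathbb Ef_z^2=\beta$. So $\Pi e^{t\Delta_z}$ has density
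$$D_t(\omega)=e^{-t}\prod_{x\in\omega}(1+tf_z(x)/N)$$
relative to $\Pi$, and $\mathbb E_\Pi D_tD_u=e^{tu\beta/N}$. Differentiating $s$ times in each variable at zero, and applying the Cauchy–Schwarz inequality, gives
$$\|\Pi\Delta_z^s\|\le\sqrt{s!}\,(\beta/N)^{s/2}.\tag{A.8}$$

The experiments have laws $\Pi e^{\Gamma_1}$ and $\Pi e^{\Gamma_0}$, where
$$\Gamma_1=\frac NM\mathbb E_z[(1+\Delta_z)^M-1],\qquad
\Gamma_0=\frac N{\ell\Lambda}\mathbb E_z[(1+\Delta_z)^\Lambda-1]+\Big(N-\frac N\ell\Big)\mathbb E_z\Delta_z.$$
In both, the coefficient of $\mathbb E_z\Delta_z$ is $N$ and that of $\mathbb E_z\Delta_z^2$ is $N(M-1)/2$. For $s\ge3$, the coefficients of $\mathbb E_z\Delta_z^s$ differ by at most $NM\Lambda^{s-2}/s!$.

Each $e^{t\Gamma_1+(1-t)\Gamma_0}$, $0\le t\le1$, is a probability measure. Integrating its derivative in $t$ and using (A.8),
$$\|\Pi e^{\Gamma_1}-\Pi e^{\Gamma_0}\|\le\|\Pi(\Gamma_1-\Gamma_0)\|\le NM\sum_{s\ge3}\Lambda^{s-2}(\beta/N)^{s/2}.$$
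Since $M$, $\ell$ and $\Lambda$ are bounded by powers of $\log n$, the right side is at most $n^{-1/8+o(1)}$. ∎

### A.8. Proof of Theorem 5.2

In Section A.5, take $\ell=\lceil2n/U\rceil\le3n/U$. This is admissible because $U\ge M$, and it gives $p_0\ge3D$ and $F\ge D^6$.

Rosenthal's inequality, in the form of Pinelis (1994), gives for independent centered copies of $Y$ and $p\ge2$
$$\Big\|\sum_{i=1}^FY_i\Big\|_p\le C\big(\sqrt{pF}\,\|Y\|_2+pF^{1/p}\|Y\|_p\big).$$
For integers $2\le p\le D$, we have $pF^{1/p-1/2}\le2$. By (A.7), the right side is therefore at most $C\theta\sqrt{pW}$, given $Z'$. Using (A.6) and then integrating over $Z'$, we obtain $\|NR\|_p\le C_1\theta p$ with $C_1$ absolute.

Write $X^A=\prod_{k\in A}X_k$. If $A$ meets the padding, then $\mathbb E_QX^A=0$. The sum of $(\mathbb E_QX^A)^2$ over the remaining sets $A$ that meet exactly $p$ specified words is $\mathbb ER^p$. Since $\mathbb ER=0$,
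$$\sum_{|A|\le D}(\mathbb E_QX^A)^2\le1+\sum_{p=2}^D\binom Np\mathbb ER^p\le1+\sum_{p\ge2}(eC_1\theta)^p\le2,$$
provided $\theta$ is a sufficiently small absolute constant.

Let $Q'$ be $Q$ conditioned on $\mathcal E$. The conditional mean of $X^A$ given the starts is $0$ or $\tau^{|A|}$. Hence $0\le\mathbb E_{Q'}X^A\le2\mathbb E_QX^A$.

Suppose $T$ has degree at most $D$ and mean squared error at most $\kappa^2$ throughout $\mathcal P_n(U,M)$. Expand $T-1$ in the monomials $X^A$, which are orthonormal under $P_0$. By (A.5) and the Cauchy–Schwarz inequality,
$$\theta/30-\kappa\le\mathbb E_{Q'}(T-1)\le2\sqrt2\,\|T-1\|_{L^2(P_0)}\le3\kappa.$$
Thus $\kappa\ge\theta/120$. ∎
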